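# Minimax-Optimal Learning of Mean-Field Games along a Single Sample Path without Communicating Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaman, Koppel, Bhatt and Başar showed that one agent, following one trajectory, can learn the Boltzmann equilibrium of a contractive Mean-Field Game (MFG) in $O(\epsilon^{-4})$ steps, provided that its Markov Decision Process (MDP) is communicating. Later work reached $\tilde O(\epsilon^{-2})$ for ergodic dynamics. We prove that contraction alone suffices, and we determine the sample complexity. With $S$ states, $A$ actions, effective horizon $H$, softmax parameter $\lambda$ and contraction factor $1-\kappa$, our algorithm uses

$$\tilde O\Big(\frac{(1+\lambda H)^2SA\,(H+1/\kappa)}{\kappa^2\epsilon^2}\Big)$$

steps, plus a polynomial burn-in that does not depend on $\epsilon$. No mixing time, diameter or visitation probability enters the bound, and the MDP may have several closed classes. Under mild conditions on the parameters, a lower bound matches this rate in every parameter up to logarithms, even for communicating games.

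## 1 INTRODUCTION

An MFG describes a large population through one generic agent and the distribution of everyone's states, called the mean-field. Many Reinforcement Learning (RL) methods for MFGs obtain this distribution from an oracle that simulates the population. The Sandbox learning of Zaman et al. (2023) needs no oracle. The agent supplies its own guess of the mean-field to the environment and learns from a trajectory that is never restarted.

An agent that cannot restart may get stuck. Existing guarantees exclude this by assuming that the MDP obtained by freezing the mean-field is communicating or ergodic, and their constants depend on how easily that MDP is explored. Zaman et al. leave even the weakly communicating case open. We therefore ask:

> *Is any such condition needed, and how long must the sample path be?*

No such condition is needed. If the agent supplies its own state law as the mean-field, that law follows the contractive population dynamics and approaches equilibrium from every starting state. The agent can learn to do this, and so builds its own restart mechanism.

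### 1.1 Main Results

1. We remove the communicating MDP assumption. We also remove the separate Lipschitz assumptions on transitions and rewards (Lemma 2 and Theorem 1).
2. We prove the rate stated in the abstract (Theorem 1). The policy error is averaged over the equilibrium population. For communicating MDPs we also obtain the worst-state guarantee of Zaman et al., with $\epsilon^{-2}$ in place of $\epsilon^{-4}$ (Corollary 1).
3. We prove a lower bound that matches Theorem 1 jointly in $S,A,H,\lambda,\kappa,\epsilon$ and the confidence level (Theorem 2).

All proofs are in the Appendix.

### 1.2 Relevant Literature

We use the model, equilibrium concept and contraction assumption of **Zaman et al. (2023)**. The best single-path rate known to us is $O(\epsilon^{-2}\log^2\epsilon^{-1})$, obtained by the SemiSGD method of **Zhang, Chen and Di (2025)**. That method allows linear function approximation. It assumes uniform ergodicity and its own contraction condition, and its constants depend on the agent's chain. Thus the exponent $2$ is known for ergodic games. Our contributions are to attain it without any connectivity assumption and to find the sharp dependence on the other parameters.

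| | Single path? | Condition on the MDP | Samples |
|---|---|---|---|
| Yardim et al. (2023) | ✗ | mixing | $\tilde O(\epsilon^{-4})$ over all agents |
| Zaman et al. (2023) | ✓ | communicating | $O(\epsilon^{-4})$ |
| Zeng et al. (2025), herding games | ✓ | ergodic | $\tilde O(\epsilon^{-4})$ |
| Zhang et al. (2025) | ✓ | ergodic | $\tilde O(\epsilon^{-2})$ |
| This work | ✓ | none | $\tilde\Theta(\epsilon^{-2})$, sharp in all parameters |

Appendix A covers further work and the origins of our tools.

## 2 FORMULATION & BACKGROUND

The game has finite state and action spaces of sizes $S$ and $A$, a kernel $P(\cdot\mid s,a,\mu)$, rewards $R(s,a,\mu)\in[0,1]$ and a discount factor $\rho\in(0,1)$. Both $P$ and $R$ are measurable in the mean-field $\mu$. Put $H=1/(1-\rho)$. Distributions are row vectors, and inequalities between vectors are coordinatewise.

A policy $\pi$ maps states to distributions over actions. Its transition matrix under $\mu$ is $P_{\pi,\mu}$. Let $Q^*_\mu$ be the optimal $Q$-function of the MDP with $\mu$ frozen. The optimality and consistency operators are

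$$\Gamma_1^\lambda(\mu)(a\mid s)\propto e^{\lambda Q^*_\mu(s,a)},\qquad \Gamma_2(\pi,\mu)=\mu P_{\pi,\mu}.$$

Write $\pi_\mu=\Gamma_1^\lambda(\mu)$ and $\Phi(\mu)=\Gamma_2(\pi_\mu,\mu)$.

**Definition 1** (Cui and Koeppl, 2021). A pair $(\pi^*,\mu^*)$ is a *Boltzmann Mean-Field Equilibrium* (B-MFE) if $\pi^*=\pi_{\mu^*}$ and $\Phi(\mu^*)=\mu^*$.

We compare policies using

$$\|\pi-\pi'\|_{TV}=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1,\qquad \|\pi-\pi'\|_\mu=\sum_s\mu(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$

The following is Assumption 1 of Zaman et al. (2023).

**Assumption 1.** In the norms $\|\cdot\|_1$ and $\|\cdot\|_{TV}$, the operator $\Gamma_1^\lambda$ is $d_1$-Lipschitz, and $\Gamma_2$ is $d_2$-Lipschitz in $\pi$ and $d_3$-Lipschitz in $\mu$. Moreover, $d:=d_1d_2+d_3<1$.

Set $\kappa=1-d$. Then $\Phi$ is a $(1-\kappa)$-contraction in $\ell_1$, so there is exactly one B-MFE. Our upper bounds use only this contraction and the Lipschitz property of $\Gamma_1^\lambda$.

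**Interaction.** The learner knows $S,A,\rho,\lambda,\kappa$, but not $P$ or $R$. In state $s_t$ it chooses an action $a_t$ and a mean-field $\mu_t$, which we call the *input*. It observes $R(s_t,a_t,\mu_t)$ and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t,\mu_t)$. There are no resets. This is the access used by Sandbox learning.

Assumption 1 does not make the frozen MDP weakly communicating. For example, take two states, and let the agent leave state $s$ with probability $\kappa(\mu(s)-\frac12)_+/\max\{\mu(s),\frac12\}$ under every action. Then $\Gamma_2(\pi,\mu)=(1-\kappa)\mu+\kappa(\frac12,\frac12)$, yet both states are absorbing at equilibrium.

**Notation.** Define

$$\Lambda=\frac{2SAH(1+\lambda)}{\kappa},\qquad N_*=\frac{(1+\lambda H)^2SA\,(H+1/\kappa)}{\kappa^2\epsilon^2},\qquad \iota=\Big\lceil C_1\log\frac\Lambda\epsilon\Big\rceil,$$

$$h=\lceil H\iota\rceil,\quad K=\lceil\iota/\kappa\rceil,\quad M=4Sh\iota,\quad D=C_2(1+\lambda H)^2SA\iota^3,\quad B=C_2\Lambda^4\iota^5 .$$

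The constants $c,C,c_0,c_1,C_1,C_2$ are positive and absolute, and $c,C$ may change from line to line. The symbol $\tilde O$ hides powers of $\iota$. We take $C_1$ so large that each of the finitely many polynomials in $\Lambda,\iota,1/\epsilon$ occurring below is at most $e^{\iota/10}$.

## 3 SANDBOX LEARNING WITH HOMING

We first estimate the two operators at a given $\mu$, supposing that the agent can reach the states that $\mu$ charges. We then show how it learns to reach them, and finally how it chooses the points $\mu$.

### 3.1 Approximate optimality and consistency operators

A *$\mu$-sampler* is a procedure whose final state has law at least $\mu/128$, conditionally on everything before the call. Given such a sampler, **Evaluate**$(\mu,n)$ proceeds as follows. We write $x=(s,a)$ for a state-action pair.

1. **Exploration.** For $j=1,\dots,n$, call the sampler and then play $h$ exploration steps with input $\mu$. Let $N_j(x)$ and $\hat P_j$ be the counts and the empirical kernel from exploration steps before episode $j$, with $\hat P_j$ arbitrary on unplayed pairs. Set $b_j(x)=\min\{1,M/N_j(x)\}$. Episode $j$ uses a policy that maximizes the expectation of $1-\prod_{t<h}(1-b_j(x_t))$ under $\hat P_j$. Dynamic programming finds this policy.
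2. **Optimality.** Let $\hat Q$ be the optimal $Q$-function for $\hat P_{n+1}$ and the observed rewards, with reward $0$ on unplayed pairs. Set $\hat\pi(a|s)\propto e^{\lambda\hat Q(s,a)}$.
3. **Consistency.** Run $1024\iota n$ more episodes, each consisting of a sampler call and one step of $\hat\pi$ with input $\mu$. Among these last steps, keep the first $\lfloor n\mu(s)\rfloor$ out of each state $s$, or all of them if there are fewer. If $Z_i$ kept steps end in state $i$, set $\hat\Phi_i=(Z_i-2K\iota)_+/n$.

The output is $(\hat\pi,\hat\Phi)$. The vector $\hat\Phi$ is nonnegative and has mass at most one.

### 3.2 Routes and homing

Suppose that a *launch* procedure always ends with conditional law at least $\mu_0/16$. Let $\Psi$ map sub-probability vectors to distributions. The procedure **Build**$(\mu_0,\Psi,n)$ computes, for $k=0,\dots,K-1$,

$$(\hat\pi_k,\hat\Phi_k)=\text{Evaluate}(\mu_k,n),\qquad \mu_{k+1}=\Psi(\hat\Phi_k).$$

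Its $k$-th sampler launches and then plays the input-policy pairs $(\mu_0,\hat\pi_0),\dots,(\mu_{k-1},\hat\pi_{k-1})$ for one step each. We call the full list of $K$ pairs a *route* to $\mu_K$.

At first no launch is available. Fix an accuracy $r\in[\epsilon,1]$. For every state $s$ we keep a separate copy of Build, with $\mu_0$ the point mass at $s$, an empty launch, $\Psi(z)=z/\|z\|_1$ (arbitrary at $z=0$), and

$$n=\lceil 64DK^2/r^2+8BK/r\rceil .$$

Copy $s$ can run an episode whenever the agent is at $s$.

**Home.** While the copy belonging to the current state is unfinished, run its next episode. We call these *training* episodes. Once the current state has a finished copy, play that copy's route and stop.

Training progress is kept between calls. Let $\bar\mu$ be the endpoint $\mu_K$ of the first copy to finish, and put $m_0=(\bar\mu-2r)_+$.

### 3.3 The learning algorithm

Fixed-point iteration pays for about $1/\kappa$ accurate evaluations. To avoid that factor, we run a noisy binary search on each large coordinate of $\mu^*$ and use iteration only for the small coordinates.

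Assume $\epsilon\le\Lambda^{-c_0}$. We choose $c_0$ after $C_1$, so large that each polynomial in $\Lambda,\iota$ occurring below is at most $\epsilon^{-0.01}$. Set

$$r=\epsilon^{0.8},\qquad \eta=\frac{c_1\kappa\epsilon}{\iota^2},\qquad T=2^J\in[\epsilon^{-1/2},2\epsilon^{-1/2}),\qquad n_0=\Big\lceil\frac{D}{T\eta^2}\Big\rceil,$$

where $J$ is an integer. The *frequent* states are $\mathcal F=\{i:\bar\mu_i\ge\epsilon^{0.75}\}$, a nonempty set. The others form the set $\mathcal R$ of *rare* states. Put $w_i=\bar\mu_i+1/S$ and $\|z\|_w^2=\sum_i z_i^2/w_i$.

For each $i\in\mathcal F$ we maintain a positive probability density $f_i$ on $I_i=[\bar\mu_i-r,\bar\mu_i+r]$. Let $x(q)$ be the vector of $q$-quantiles of these densities. The curve

$$\{\beta x(0):0\le\beta\le1\}\ \cup\ \{x(q):0\le q\le1\}\ \cup\ \{\beta x(1):\beta\ge1\}$$

has exactly one point of each nonnegative mass, and every coordinate increases with that mass. For a sub-probability vector $z$, let $\Pi(z)$ keep the rare coordinates of $z$ and replace the frequent ones by the point of the curve that makes the total mass one.

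> **Algorithm 1: Sandbox learning with homing**
>
> 1. Call Home to obtain $\bar\mu$. Make every $f_i$ uniform.
> 2. For $t=1,\dots,T$:
>    - Run Build$(\Pi(m_0),\Pi,\lceil\epsilon^{-1.3}\rceil)$ with Home as the launch. Call its endpoint $\mu^t$. Home followed by this route is the sampler for $\mu^t$.
>    - Independently draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=2^{-j}$ for $0\le j\le J$. For $j=0,\dots,\ell$, obtain $\hat\Phi^{(j)}$ from Evaluate$(\mu^t,2^jn_0)$.
>    - Set $\hat g^t=\hat\Phi^{(0)}-\mu^t+\sum_{j=1}^{\ell}2^j(\hat\Phi^{(j)}-\hat\Phi^{(j-1)})$.
>    - For $i\in\mathcal F$, let $\psi^t_i$ be $\hat g^t_i/(T\eta w_i)$ clipped to $[-\frac12,\frac12]$. Multiply $f_i(y)$ by $1+\psi^t_i\operatorname{sign}(y-\mu^t_i)$ and normalize.
> 3. Choose $\hat\mu$ uniformly from $\mu^1,\dots,\mu^T$. Obtain $\hat\pi$ from Evaluate$(\hat\mu,Tn_0)$. Output $(\hat\pi,\hat\mu)$.

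## 4 FINITE TIME BOUNDS FOR SANDBOX LEARNING WITH HOMING

Assumption 1 holds throughout this section. We bound the error of one evaluation, show that Home replaces a reset, and then analyze the rounds of Algorithm 1.

**Lemma 1 (Evaluation).** Given a $\mu$-sampler and $n\le e^{\iota/10}$, the output of Evaluate$(\mu,n)$ satisfies the following with probability at least $1-e^{-\iota/2}$.

- (a) $\|\hat\pi-\pi_\mu\|_\mu\le\sqrt{D/n}+B/n$.
- (b) There are $u,v\ge0$ with $\|u\|_2^2\le D/n$ and $\|v\|_1\le B/n$ such that $|\hat\Phi_i-\Phi_i(\mu)|\le\sqrt{\Phi_i(\mu)}\,u_i+v_i$ for all $i$.
- (c) $\hat\Phi\le(1+1/K)\,\mu P_{\hat\pi,\mu}$.

Part (b) makes small coordinates cheap to estimate. Part (c) says that $\hat\Phi$ puts mass only where the agent can go, so a route can be extended by one step.

For the next lemma, give each copy of Build in Home its own independent random tape, which generates its actions and transitions. All other steps use separate randomness. This does not change the law of the path.

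**Lemma 2 (Homing).** With probability at least $1-e^{-\iota/4}$, the tapes are such that, conditionally on them, $\|\bar\mu-\mu^*\|_1\le r$ and every call to Home ends with conditional law at least $m_0/8$. Each call takes $K$ steps apart from training. The total training time over all calls is always

$$\tilde O\Big(S\Big(H+\frac1\kappa\Big)\Big(\frac{D}{\kappa^3r^2}+\frac{B}{\kappa^2r}\Big)\Big).$$

This lemma takes the place of the sufficient exploration lemma of Zaman et al. It does not require that every state be visited. Lemmas 3 and 4 are conditional on such tapes. Write $g^t=\Phi(\mu^t)-\mu^t$ for the residual.

**Lemma 3 (One round).** Given the past, with probability at least $1-e^{-\iota/4}$, the call to Build in round $t$ produces a valid $\mu^t$-sampler, and

$$\|\mu^t-\mu^*\|_1\le\epsilon^{0.79},\qquad \sum_{i\in\mathcal R}|g^t_i|\le\eta .$$

On this event, conditionally on the history through that call,

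$$\|\mathbb E\hat g^t-g^t\|_1\le3\eta,\qquad \mathbb E\|\hat g^t\|_w^2\le C\iota^2\eta^2T .$$

Each round therefore gives a nearly unbiased residual, at an expected cost of $\tilde O(1/T)$ times that of an accurate evaluation. The binary searches combine these noisy residuals.

**Lemma 4 (Average error).** $\displaystyle\frac1T\sum_{t=1}^T\mathbb E\|\mu^t-\mu^*\|_1\le C\iota^2\eta/\kappa$.

Repeating Algorithm 1 and selecting a median output gives the main result.

**Theorem 1.** Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,\frac12)$. There is a single-path algorithm that, from any initial state, returns $(\hat\pi,\hat\mu)$ with

$$\|\hat\mu-\mu^*\|_1\le\epsilon,\qquad \|\hat\pi-\pi^*\|_{\mu^*}\le(1+d_1)\epsilon$$

with probability at least $1-\delta$. Its number of steps is at most

$$\tilde O\big(N_*+\Lambda^{C}\big)\log(1/\delta).$$

A simpler algorithm gives the same guarantee in $\tilde O(SN_*/\kappa+\Lambda^7/\epsilon)\log(1/\delta)$ steps.

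We have not optimized the exponent $C$. The factor $1+d_1$ also occurs in the proof of Corollary 1 of Zaman et al. Under Assumption 1 alone the policy cannot be learned at every state, since some states may never be entered. It can be learned at every state under their second assumption.

**Assumption 2 (Communicating MDP).** A finite $\epsilon$-net of mean-fields is given. For each $\mu$ in the net, all states $s,s'$ and all large $t$, some action sequence leads from $s$ to $s'$ in $t$ steps with positive probability under input $\mu$.

Let $t_{\rm hit}$ be the largest expected time for uniformly random actions to play a given pair, over all pairs, initial states and net points. It is finite under Assumption 2. It plays the role of the exploration constants of Zaman et al. and, like them, depends on the net.

**Corollary 1.** Under Assumptions 1 and 2, a further $O\big(t_{\rm hit}(1+\lambda^2H^4\epsilon^{-2})\log(SA/\delta)\big)$ steps give a policy $\tilde\pi$ such that, with probability at least $1-2\delta$,

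$$\|\tilde\pi-\pi^*\|_{TV}+\|\hat\mu-\mu^*\|_1\le2(1+d_1)\epsilon .$$

## 5 A MATCHING LOWER BOUND

The leading term of Theorem 1 is necessary even for well-behaved games, and even if only the mean-field is to be estimated.

**Theorem 2.** Let $A\ge3$, $\lambda H\ge1$, $\kappa\le\frac18$, $\delta\le\frac18$, $\min\{S,H\}\ge C\log(SH/\kappa)$ and $\epsilon\le\Lambda^{-C}$. Consider the games with at most $S$ states and $A$ actions that satisfy Assumption 1 with $d=1-\kappa$, have $P$ and $R$ Lipschitz in $\mu$, and satisfy the condition of Assumption 2 at every $\mu$. Suppose an $N$-step algorithm attains $\|\hat\mu-\mu^*\|_1\le\epsilon$ with probability at least $1-\delta$ on all these games. Then

$$N\ge c\,N_*\log(1/\delta).$$

In this range the minimax sample complexity is therefore $\tilde\Theta(N_*\log(1/\delta))$, whether or not the MDP is assumed communicating.

The two theorems also show that resets have a real value. If the agent can be placed in any chosen state, samplers are free, and the proof of Theorem 1 gives $H$ in place of $H+1/\kappa$. Theorem 2 rules out this improvement along a single path when $1/\kappa\gg H$.

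## 6 CONCLUSION & FUTURE WORK

Contraction provides all the exploration that oracle-free learning of a B-MFE requires. This covers the weakly communicating case, as well as games with several closed classes, and the resulting rate is minimax optimal for small $\epsilon$. Our algorithm is model-based, needs a lower bound on $\kappa$, and changes its input quickly. It remains open whether a model-free method with a slowly varying input can attain the same rate. The smallest possible burn-in is also open.

# Appendix

## A EXTENDED LITERATURE

Guo et al. (2019) and Akbaş et al. (2026) learn contractive games from a simulator, and Ocello et al. (2025) use a reset oracle. Huang et al. (2024) study episodic games with a given model class. Zhang et al. (2024) use one online agent under uniform ergodicity. Zeng et al. (2025) replace contraction by a herding condition, so their class of games differs from ours.

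Several of our tools have earlier sources.

- Training a state until it is known recalls Kearns and Singh (2002).
- Exploration bonuses of order $1/N$ appear in Ménard et al. (2021), and the total variance argument follows Azar et al. (2013).
- The estimator $\hat g^t$ is the randomized multilevel estimator of Rhee and Glynn (2015).
- The density update combines probabilistic bisection (Horstein, 1963) with the multiplicative rule of Cesa-Bianchi et al. (2007). Coordinatewise multiplicative weights are used to compute fixed points of $\ell_1$-contractions from exact evaluations in arXiv:2612.23939; see also arXiv:2612.20066. In our setting evaluations are noisy, and each query must be a distribution from which the agent can sample.
- The lower bound hides a good action in a tree, as in Jaksch et al. (2010), and uses reward shaping (Ng et al., 1999).

We prove below the versions of these tools that we need.

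## B Proofs of Results in Section 4

### B.1 Proof of Lemma 1

We show that, starting from $\mu$, no policy is likely to meet poorly sampled pairs. This controls $\hat Q$, and hence $\hat\pi$ and $\hat\Phi$. Write $P,R,Q,V$ for the kernel, rewards and optimal values under input $\mu$. Let $\sigma^2(x)$ be the variance of $V$ under $P(\cdot|x)$.

The proof uses $O(S^2Anh)$ concentration bounds, each failing with probability at most $2e^{-\iota}$. Their total failure probability is at most $e^{-\iota/2}$, and we work on the event that all of them hold.

**Step 1: Concentration.** Attach to each pair $x$ an i.i.d. sequence of successors, read in order during exploration. By Bernstein's inequality, the empirical kernel of the first $m\le nh$ successors satisfies

$$|\hat P-P|(s'|x)\le\frac{P(s'|x)}{2h}+\frac{2h\iota}{m},\qquad |(\hat P-P)V|(x)\le\sigma(x)\sqrt{\frac{2\iota}{m}}+\frac{H\iota}{m}.\tag{1}$$

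The first bound uses $\sqrt{2p\iota/m}\le p/(2h)+h\iota/m$. Let $(P',P'')$ be either $(\hat P_j,P)$ or $(P,\hat P_j)$. Since $M=4Sh\iota$,

$$\sum_{s'}\big(P'(s'|x)-(1+1/h)P''(s'|x)\big)_+\le b_j(x).\tag{2}$$

**Step 2: Comparing the two kernels.** Put $Y_j=\min\{1,\sum_{t<h}b_j(x_t)\}$. Fix an initial state, a history-dependent policy and a function $F(x_0,\dots,x_{h-1})\in[0,1]$. We claim that

$$\mathbb E'F\le e\,(\mathbb E''F+2\,\mathbb E''Y_j).\tag{3}$$

Let $\tau$ be the first $t<h$ with $\sum_{u\le t}b_j(x_u)\ge1$, or $h-1$ if there is none. Let $G=1$ if the sum reaches $1$, and $G=F$ otherwise. Then $G$ depends only on $x_0,\dots,x_\tau$, and $F\le G\le F+Y_j$.

Call a $P'$-transition regular if it is drawn from the part $\min\{P',(1+1/h)P''\}$ of $P'$. By (2), a transition from $x$ is irregular with probability at most $b_j(x)$. Any all-regular prefix has probability at most $e$ times its probability under $P''$. So paths that are regular up to time $\tau$ contribute at most $e\,\mathbb E''G$ to $\mathbb E'G$. Summing over the first irregular transition, the other paths have probability at most

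$$e\,\mathbb E''\sum_{t<\tau}b_j(x_t)\le e\,\mathbb E''Y_j.$$

This proves (3).

**Step 3: Exploration.** Let $W_j(s)=\sup_\pi\mathbb E^\pi_sY_j$ under the true kernel, and put $W=W_{n+1}$. Counts increase, so $W\le W_j$. The objective maximized in episode $j$ lies between $Y_j/2$ and $Y_j$. Apply (3) in both directions with $F=Y_j$. This shows that the policy played has $\mathbb E_sY_j\ge W_j(s)/(18e^2)$ for every $s$. By the sampler property, the realized value $y_j$ of $Y_j$ satisfies

$$\mathbb E[y_j\mid\text{past}]\ge c\sum_s\mu(s)W_j(s).$$

The $i$-th play of $x$ occurs in an episode with $N_j(x)\ge i-h$. Since $M\ge h$, it has $b_j(x)\le2M/i$. Thus $\sum_jy_j\le4SAM\iota$.

The process $\exp\sum_j(\frac12\mathbb E[y_j|\text{past}]-y_j)$ is a supermartingale. Hence $\sum_j\mathbb E[y_j|\text{past}]\le2\sum_jy_j+2\iota$, except with probability $e^{-\iota}$. Therefore

$$\sum_s\mu(s)W(s)\le CS^2Ah\iota^2/n.\tag{4}$$

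**Step 4: The $Q$-function.** Drop the index $n+1$, and let $\hat R$ be the reward used to compute $\hat Q$. Put

$$\Delta(s)=\max_a|\hat Q-Q|(s,a),\qquad \zeta=|\hat R-R+\rho(\hat P-P)V|\le H.$$

The Bellman equations give $\Delta(s)\le\max_a(\zeta+\rho\hat P\Delta)(s,a)$. Iterating $h$ times,

$$\Delta(s)\le\sup_\pi\hat{\mathbb E}^\pi_s\sum_{t<h}\zeta(x_t)+He^{-\iota}.$$

The last term is at most $HW(s)$, because $b\ge1/n$.

On a path with $Y<1$, every count exceeds $M$. There (1) gives $\zeta\le\sigma\sqrt{2\iota b/M}+Hb$ at every step. On a path with $Y=1$ we use $\zeta\le H$. In both cases Cauchy–Schwarz gives

$$\sum_{t<h}\zeta(x_t)\le\Big(\frac{2\iota}{M}\,Y\sum_{t<h}\sigma^2(x_t)\Big)^{1/2}+hHY .$$

For every action, $V(s)\ge\rho PV(s,a)\ge PV(s,a)-1$. Hence under any policy and the true kernel,

$$\begin{aligned}\mathbb E\sum_{t<h}\sigma^2(x_t)&=\mathbb E[V(s_h)^2-V(s_0)^2]+\mathbb E\sum_{t<h}\big(V(s_t)^2-PV(x_t)^2\big)\\&\le H^2+2H\,\mathbb E\sum_{t<h}\big(V(s_t)-PV(x_t)+1\big)\le5Hh,\end{aligned}$$

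because the last sum telescopes in expectation. Now apply (3) to $F=\sum_t\zeta(x_t)/(hH)$ and use Cauchy–Schwarz again. This yields

$$\Delta(s)\le C\sqrt{HW(s)/S}+ChHW(s).$$

Let $\mathcal G=\{s:W(s)\le c/((1+\lambda)^2Sh^2H)\}$ with $c$ small. On $\mathcal G$ we have $\Delta^2\le CHW/S$ and $\lambda\Delta\le\frac12$. By (4) and Markov's inequality,

$$\sum_{s\in\mathcal G}\mu(s)\Delta(s)^2\le\frac{CSAH^2\iota^3}{n},\qquad \mu(\mathcal G^c)\le\frac{C\Lambda^4\iota^5}{n}.\tag{5}$$

**Step 5: The policy.** The ratio $\hat\pi(a|s)/\pi_\mu(a|s)$ lies in $[e^{-2\lambda\Delta(s)},e^{2\lambda\Delta(s)}]$. So on $\mathcal G$,

$$|\hat\pi-\pi_\mu|(a|s)\le4\lambda\Delta(s)\,\pi_\mu(a|s).$$

With (5), this proves (a).

Put $p=\mu P_{\hat\pi,\mu}$ and $\Phi=\Phi(\mu)$. Cauchy–Schwarz gives $|p_i-\Phi_i|\le\sqrt{\Phi_i}\,u_i'+v_i'$, where

$$(u_i')^2=16\lambda^2\sum_{s\in\mathcal G}\mu(s)\Delta(s)^2P_{\pi_\mu,\mu}(s,i),\qquad\|v'\|_1\le2\mu(\mathcal G^c).$$

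**Step 6: The population.** Consider the consistency episodes. The number of sampler calls ending at $s$ stochastically dominates a binomial variable with mean $8\iota n\mu(s)$. If $n\mu(s)\ge1$, Chernoff's bound shows that the quota $\lfloor n\mu(s)\rfloor$ is filled, except with probability $e^{-\iota}$.

Given $\hat\pi$, generate the successors of each state in advance as an i.i.d. sequence. When the quotas are filled, $Z_i$ equals a sum of independent Bernoulli variables with total mean $n\tilde p_i$, where $\tilde p\le p$ and $\|p-\tilde p\|_1\le S/n$. Bernstein's inequality gives

$$|Z_i-n\tilde p_i|\le\sqrt{2np_i\iota}+\iota\le np_i/K+2K\iota .$$

This proves (c). It also gives

$$|\hat\Phi_i-p_i|\le\sqrt{2p_i\iota/n}+3K\iota/n+p_i-\tilde p_i .$$

Finally, $\sqrt{2p_i\iota/n}\le\sqrt{2\Phi_i\iota/n}+|p_i-\Phi_i|+\iota/n$. So the inequality in (b) holds with

$$u_i=2u_i'+\sqrt{2\iota/n},\qquad v_i=2v_i'+4K\iota/n+p_i-\tilde p_i.$$

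The bounds on $u$ and $v$ follow from (5) when $C_2$ is large. ∎

### B.2 Proof of Lemma 2

We first record when the samplers inside Build are valid. Suppose that Lemma 1(c) and

$$\mu_{j+1}\le(1+1/K)\hat\Phi_j\tag{6}$$

hold for all $j<k\le K$. Since $(1+1/K)^{2K}<8$,

$$\mu_0P_{\hat\pi_0,\mu_0}\cdots P_{\hat\pi_{k-1},\mu_{k-1}}\ge\mu_k/8.\tag{7}$$

A launch with law at least $\mu_0/16$ then yields a $\mu_k$-sampler.

Every episode of copy $s$ starts at $s$ and reads only tape $s$. So the route that this copy would produce on completion is a function of its tape alone. It does not depend on how the copies are interleaved, or on whether this copy ever finishes. We may therefore analyze each copy as if it ran alone.

If its $k$-th evaluation satisfies Lemma 1, then

$$\|\hat\Phi_k-\Phi(\mu_k)\|_1\le\sqrt{D/n}+B/n\le r/(4K).$$

Normalization then gives (6) and $\|\mu_{k+1}-\Phi(\mu_k)\|_1\le r/(2K)$. In particular the next sampler is valid. By induction and a union bound, all evaluations of all copies succeed with probability at least $1-e^{-\iota/4}$. By contraction, the endpoint $\mu_K^{(s)}$ of each copy then satisfies

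$$\|\mu^{(s)}_K-\mu^*\|_1\le2(1-\kappa)^K+\frac{r}{2K\kappa}\le r .$$

Hence $\|\bar\mu-\mu^*\|_1\le r$, and $\mu_K^{(s)}\ge m_0$ for every $s$.

Home ends by playing the route of some state $s$ from $s$, with fresh randomness. By (7), its final law is at least $\mu_K^{(s)}/8\ge m_0/8$.

Each of the $S$ copies has at most $1025K\iota n$ episodes, each of length at most $K+h$. This proves the time bound and shows that Home always terminates. ∎

### B.3 Proof of Lemma 3

We show that Build converges to the fixed point of $\Pi\circ\Phi$, where the rare residual vanishes. We then bound the bias and second moment of $\hat g^t$.

**Step 1: The map $\Pi$.** Since the curve is increasing in every coordinate,

$$\|\Pi z-\Pi z'\|_1=\sum_{i\in\mathcal R}|z_i-z_i'|+\Big|\sum_{i\in\mathcal R}(z_i-z_i')\Big|.\tag{8}$$

For distributions $z,z'$ the last term equals $|\sum_{i\in\mathcal F}(z_i-z_i')|$. So $\Pi$ is nonexpansive on distributions, and $\Pi\circ\Phi$ is a $(1-\kappa)$-contraction. Its fixed point $\mu^\circ$ agrees with $\Phi(\mu^\circ)$ on $\mathcal R$.

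The frequent part of $\mu^*$ lies in the box $\prod_iI_i$, and so does the point of the curve with the same mass. Thus $\|\Pi\mu^*-\mu^*\|_1\le2Sr$, and contraction gives $\|\mu^\circ-\mu^*\|_1\le2Sr/\kappa$.

Since $\|m_0-\mu^*\|_1\le3Sr$, the point $\mu_0=\Pi m_0$ is within $8Sr$ of $\mu^*$. On $\mathcal R$ we have $\mu_0=m_0$. On $\mathcal F$ we have $\mu_0\le m_0+11Sr\le2m_0$. So Home is a valid launch.

**Step 2: The iteration.** Put $\xi=\epsilon^{1.01}$. We prove by induction that, as long as the evaluations succeed, (6) holds and

$$\|\mu_k-\mu^\circ\|_1\le(1-\kappa)^k\|\mu_0-\mu^\circ\|_1+2\xi/\kappa.\tag{9}$$

Assume (9) at $k$. Then $\mu_k$ and $\Phi(\mu_k)$ are within $14Sr/\kappa\le\epsilon^{0.79}$ of $\mu^*$. So $\Phi(\mu_k)$ gives $\mathcal R$ mass at most $S\epsilon^{0.75}+2\epsilon^{0.79}\le\epsilon^{0.74}$. By Lemma 1(b),

$$\sum_{i\in\mathcal R}|\hat\Phi_{k,i}-\Phi_i(\mu_k)|\le\sqrt{\epsilon^{0.74}D\epsilon^{1.3}}+B\epsilon^{1.3}\le\xi .$$

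By (8), $\|\mu_{k+1}-\Pi\Phi(\mu_k)\|_1\le2\xi$. This proves (9) at $k+1$.

Inequality (6) is immediate on $\mathcal R$. For $i\in\mathcal F$ we have $\Phi_i(\mu_k)\ge\epsilon^{0.75}/2$. Lemma 1(b) and (9) then show that $\hat\Phi_{k,i}$ and $\mu_{k+1,i}$ both lie within a factor $1\pm\epsilon^{0.03}$ of $\Phi_i(\mu_k)$. This proves (6), since $K\le\epsilon^{-0.01}$.

By (7), all samplers are valid, including the one for $\mu^t=\mu_K$. Also

$$\sum_{i\in\mathcal R}|g_i^t|\le2\|\mu_K-\mu^\circ\|_1\le4e^{-\iota}+4\xi/\kappa\le\eta .$$

The failure probability is at most $Ke^{-\iota/2}\le e^{-\iota/4}$.

**Step 3: The estimator.** We have $\|z\|_1\le\sqrt2\|z\|_w$ and $\|z\|_w\le\sqrt S\|z\|_1$. Moreover $\Phi(\mu^t)\le w$ and $n_0\ge SB^2$.

Generate all of $\hat\Phi^{(0)},\dots,\hat\Phi^{(J)}$ in order, independently of $\ell$. The algorithm sees a prefix of this sequence. By Lemma 1(b), except with probability $e^{-\iota/4}$,

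$$\|\hat\Phi^{(j)}-\Phi(\mu^t)\|_w\le2\sqrt{\frac{D}{2^jn_0}}\le2\eta\sqrt T\,2^{-j/2}\quad\text{for all }j.\tag{10}$$

We always have $\|\hat g^t\|_1\le4T$. So the exceptional event contributes at most $\eta^2$ to the first and second moments below.

Averaging over $\ell$ telescopes, giving $\mathbb E\hat g^t=\mathbb E\hat\Phi^{(J)}-\mu^t$. The bias bound follows from (10) with $j=J$.

By (10), the $j$-th correction in $\hat g^t$ has $w$-norm at most $5\eta\sqrt T\,2^{j/2}$. It is present with probability $2^{-j}$, so its root mean square is at most $5\eta\sqrt T$. The initial term $\hat\Phi^{(0)}-\mu^t$ has $w$-norm at most $2\eta\sqrt T+2\sqrt S\epsilon^{0.79}\le3\eta\sqrt T$. Minkowski's inequality and $J\le\iota$ finish the proof. ∎

### B.4 Proof of Lemma 4

The density updates limit how well the residuals can correlate with the direction to any fixed point of the box. Contraction forces them to correlate with the direction to $\mu^*$. We compare these two bounds.

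For $i\in\mathcal F$, choose an interval $I_i^*\subseteq I_i$ of length $\eta/S$ that contains $\mu^*_i$. Let $\sigma_i^t$ be the average of $\operatorname{sign}(y-\mu_i^t)$ over $y\in I_i^*$. With $f_i^t$ the density at the start of round $t$, put

$$p^t=\int\operatorname{sign}(y-\mu_i^t)f_i^t(y)\,dy.$$

This number is the same for all $i\in\mathcal F$, because the frequent part of $\mu^t$ lies on the quantile curve. Both $\sigma^t$ and $p^t$ are determined before $\hat g^t$ is sampled.

**Upper bound.** The product of the normalizing constants in coordinate $i$ is

$$\prod_t(1+\psi_i^tp^t)=\frac1{|I_i|}\int_{I_i}\prod_t\big(1+\psi_i^t\operatorname{sign}(y-\mu_i^t)\big)\,dy .$$

Restrict the integral to $I_i^*$, take logarithms and apply Jensen's inequality. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le\frac12$, and $\log(|I_i|/|I_i^*|)\le\iota$,

$$\sum_t\psi_i^t(\sigma_i^t-p^t)\le\iota+\sum_t(\psi_i^t)^2 .$$

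Clipping a number $z$ to $[-\frac12,\frac12]$ changes it by at most $z^2/2$. So the unclipped values satisfy the same inequality with a factor $2$ on the sum of squares. Multiply by $T\eta w_i$ and sum over $i$ to get

$$\sum_t\sum_{i\in\mathcal F}\hat g_i^t(\sigma_i^t-p^t)\le2\iota T\eta+\frac2{T\eta}\sum_t\|\hat g^t\|_w^2.\tag{11}$$

**Lower bound.** For any real $y$,

$$g_i^t\operatorname{sign}(y-\mu_i^t)\ge|\mu_i^t-y|-|\Phi_i(\mu^t)-y|.$$

For frequent $i$, average this over $I_i^*$. Replacing $y$ by $\mu_i^*$ on the right costs at most $2\eta/S$. For rare $i$, use $|g_i^t|\ge|\mu_i^t-\mu_i^*|-|\Phi_i(\mu^t)-\mu_i^*|$.

On the event of Lemma 3, $\sum_{\mathcal R}|g_i^t|\le\eta$. Since $g^t$ sums to zero, also $|p^t\sum_{\mathcal F}g_i^t|\le\eta$. Hence

$$\sum_{i\in\mathcal F}g_i^t(\sigma_i^t-p^t)\ge\|\mu^t-\mu^*\|_1-\|\Phi(\mu^t)-\mu^*\|_1-4\eta\ge\kappa\|\mu^t-\mu^*\|_1-4\eta.\tag{12}$$

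Take expectations in (11). By Lemma 3, replacing $\hat g^t$ by $g^t$ on the left costs at most $6\eta$ per round, and the right side is at most $C\iota^2T\eta$. Rounds in which Build fails add $O(\eta)$ per round in expectation, because $\|\hat g^t\|_1\le4T$ and failure has probability at most $e^{-\iota/4}$. Combining this with (12) proves the lemma. ∎

### B.5 Proof of Theorem 1

We first obtain, from any initial state and with probability at least $3/4$,

$$\|\hat\mu-\mu^*\|_1\le\epsilon,\qquad\|\hat\pi-\pi_{\hat\mu}\|_{\hat\mu}\le\epsilon.\tag{13}$$

We then amplify the success probability.

**Accuracy.** Let $\epsilon\le\Lambda^{-c_0}$. For small $c_1$, Lemma 4 and Markov's inequality bound the failure probability of the first inequality by $1/10$. The second follows from Lemma 1(a), which gives error at most $2\eta$. The exceptional events of Lemmas 1–3 have total probability below $1/20$.

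**Time.** By Lemma 2, training takes $\mathrm{poly}(\Lambda,\iota)\,\epsilon^{-1.6}$ steps. The $T$ calls to Build take $\mathrm{poly}(\Lambda,\iota)\,\epsilon^{-1.8}$ further steps. Each of these is at most $\epsilon^{-2}\le N_*$.

The sample sizes of the remaining evaluations have expected sum $(J+2)Tn_0=\tilde O(D/\eta^2)$. Apart from training, their episodes have length at most $2K+h$. So the expected total time is

$$\tilde O\big((H+1/\kappa)D/\eta^2\big)=\tilde O(N_*).$$

Stop the run, with an arbitrary output, at twenty times this bound. This adds at most $1/20$ to the failure probability, and (13) follows. If $\epsilon>\Lambda^{-c_0}$, run at accuracy $\Lambda^{-c_0}$ instead, which takes at most $\Lambda^C$ steps.

**The simpler algorithm.** Take $r=\epsilon$ and run only the training episodes. Let each copy make one extra evaluation, at its endpoint, and return the endpoint and policy of the first copy to finish. The proof of Lemma 2 and Lemma 1(a) give (13) within $\tilde O(SN_*/\kappa+\Lambda^7/\epsilon)$ steps.

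**Amplification.** Make $O(\log(1/\delta))$ fresh runs, one after another along the same path. Each satisfies (13) with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half do so with probability at least $1-\delta$.

Given candidates in a metric space, select one that is the center of a smallest ball containing more than half of them. If more than half lie within distance $\gamma$ of a target, the selected candidate lies within $3\gamma$ of it.

Applying this rule to the mean-fields gives error at most $3\epsilon$. Apply it separately, in $\ell_1$, to the joint laws $(\hat\mu\otimes\hat\pi)(s,a)=\hat\mu(s)\hat\pi(a|s)$. Under (13) such a law is within $(2+d_1)\epsilon$ of $\mu^*\otimes\pi^*$. So the selected pair $(\mu',\pi')$ satisfies

$$\|\pi'-\pi^*\|_{\mu^*}\le\|\mu'-\mu^*\|_1+\|\mu'\otimes\pi'-\mu^*\otimes\pi^*\|_1\le6(2+d_1)\epsilon .$$

Return the selected mean-field and $\pi'$. Replacing $\epsilon$ by $\epsilon/12$ completes the proof. ∎

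### B.6 Proof of Corollary 1

Fix the input at a net point $\tilde\mu$ within $\epsilon$ of $\hat\mu$, and play uniformly random actions. Let $n=\lceil2\lambda^2H^4\epsilon^{-2}\log(4SA/\delta)\rceil$. Each block of $\lceil2t_{\rm hit}\rceil$ steps plays a given pair with conditional probability at least $1/2$. So $O(n+\log(SA/\delta))$ blocks supply $n$ samples of every pair with probability at least $1-\delta/2$.

Let $\hat P$ be the empirical kernel of the first $n$ samples of each pair, and let $\hat Q$ be its optimal $Q$-function. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\|\hat Q-Q^*_{\tilde\mu}\|_\infty\le H\|(\hat P-P)V^*_{\tilde\mu}\|_\infty\le\epsilon/(2\lambda).$$

Softmax is $2\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the softmax policy $\tilde\pi$ of $\hat Q$ satisfies $\|\tilde\pi-\pi_{\tilde\mu}\|_{TV}\le\epsilon$. On the event of Theorem 1 we also have $\|\pi_{\tilde\mu}-\pi^*\|_{TV}\le2d_1\epsilon$ and $\|\hat\mu-\mu^*\|_1\le\epsilon$. ∎

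## C Proof of Theorem 2

We build two identical queueing networks and hide one slightly better action in one of them. A bias $\alpha$ in that action changes values by order $\alpha H$, policies by order $\lambda\alpha H$, and the equilibrium by order $\lambda\alpha H/\kappa$. Each informative observation costs order $L:=H+1/\kappa$ steps. In this proof, "poly" denotes a quantity bounded by $\Lambda^{O(1)}$.

**Step 1: The network.** There are two halves, $+$ and $-$. Each has a gate $o_\pm$, a corridor of $\lceil\log_{5/4}L\rceil$ states leading to a complete binary tree, and two traps, one good and one bad. Each tree has between $S/16$ and $S/8$ leaves, so there are at most $S$ states in total.

Split the actions as evenly as possible into types $0,1,2$. Each type has a share in $[\frac15,\frac12]$. With $\chi=1/28$, define a kernel $\mathsf G_\mu$ as follows.

- At a gate $o$, the agent is served with probability $\min\{1,\chi/\mu(o)\}$ and otherwise stays. If it is served, type $0$ *crosses* to the other gate, and the other types enter the corridor.
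- In the corridor and at internal tree nodes, type $0$ returns to the gate of that half. Types $1$ and $2$ advance, going left and right in the tree.
- At a leaf, every action leads to each trap of that half with probability $1/(2H)$. Otherwise the agent stays.
- From a trap, the agent returns to the gate of that half with probability $1/L$ and otherwise stays.

Let $k(s,a)=1/(8(1+\lambda))$ for crossing actions and $k(s,a)=0$ otherwise. Let $\pi^\circ(a|s)\propto e^{-\lambda k(s,a)}$. Its probability $p^\circ$ of choosing a crossing action lies in $[\frac16,\frac12]$.

Under $\pi^\circ$ and this kernel, an excursion from the first corridor state back to the gate reaches a leaf with probability at most $1/L$. Its expected length is therefore at most $5+(H+L)/L\le7$. For a state $s$ other than a gate, let $\nu(s)$ be $\chi(1-p^\circ)$ times the expected number of visits to $s$ in one excursion in its half. Put the remaining mass on the gates, so that each half has mass $\frac12$.

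Then $\nu(o_\pm)\ge\frac14$ and $\nu_{\min}:=\min_s\nu(s)\ge1/\mathrm{poly}$. At $\mu=\nu$ each gate sends and receives mass $\chi$ per step. So $\nu$ is stationary for $\mathsf G_\nu$ under $\pi^\circ$.

**Step 2: The games.** Define a second kernel $\mathsf T_\mu$, which ignores the action. It moves from $s$ to $s'\ne s$ with probability

$$\frac{4\kappa\,(\mu(s)-\nu(s))_+\,(\nu(s')-\mu(s'))_+}{\max\{\mu(s),\nu(s)\}\cdot\frac12\|\mu-\nu\|_1},$$

and otherwise stays. We set $\mathsf T_\nu=I$. Then $\mu\mathsf T_\mu=(1-4\kappa)\mu+4\kappa\nu$, and the probability of moving is at most $4\kappa$.

The null game has kernel $P^0_\mu=\frac12(\mathsf T_\mu+\mathsf G_\mu)$. To define its rewards, set

$$\varphi(\mu)=\Big(1-\frac{H\|\mu-\nu\|_1}{\nu_{\min}}\Big)_+,\qquad f_\mu(s)=\frac H8\,\varphi(\mu)\,\mathbf 1\{s\text{ is a good trap}\},$$

$$R(s,a,\mu)=\tfrac12+f_\mu(s)-\rho P_\mu^0f_\mu(s,a)-k(s,a).$$

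When $\varphi(\mu)>0$, a step changes $f_\mu$ with probability at most $1/H$. So $|f_\mu-\rho P^0_\mu f_\mu|\le\frac14$, and $R\in[0,1]$.

Let $\alpha=C'\kappa\epsilon/(\lambda H)$, with $C'$ a large absolute constant. For a leaf-action pair $\theta$, game $\theta$ has the same rewards as the null game. Its only change is that $\mathsf G_\mu$ sends $\theta$ to the good and bad traps with probabilities $(\frac12+\alpha)/H$ and $(\frac12-\alpha)/H$. Call the resulting kernel $P^\theta_\mu$. Since $\epsilon\le\Lambda^{-C}$, we may take $\alpha$ smaller than each inverse polynomial needed below.

**Step 3: The assumptions.** The function $ab/z$ is Lipschitz on $\{0\le a,b\le z\}$. Hence all kernels and rewards are poly-Lipschitz in $\mu$. Under uniform actions every frozen chain is irreducible and has self-loops. So the condition of Assumption 2 holds at every $\mu$.

Fix a policy. The population map of $\mathsf G$ splits each gate mass $m$ into $\min\{m,\chi\}$ and $(m-\chi)_+$, and then applies a fixed stochastic matrix. The splitting preserves $\ell_1$ distances, so this map is nonexpansive. We may therefore take $d_3=1-2\kappa$ and $d_2=1$.

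To bound $d_1$, subtract $H/2+f_\mu(s)$ from the optimal $Q$-function of game $\theta$. The difference solves the Bellman equation for kernel $P^\theta_\mu$ and reward $-k+\beta\varphi(\mu)\mathbf 1_\theta$, where $\beta=\rho\alpha/16$. Since $\beta H$ is smaller than the crossing cost, crossing is never optimal.

Let $U_\mu(s)\in[0,H]$ be the largest expected discounted number of plays of $\theta$ from $s$ without crossing actions. Then

$$Q^*_\mu(s,a)=\tfrac H2+f_\mu(s)-k(s,a)+\beta\varphi(\mu)\big(\mathbf 1_\theta+\rho P_\mu^\theta U_\mu\big)(s,a).\tag{14}$$

The function $U_\mu$ is poly-Lipschitz in $\mu$ by its Bellman equation. The first two terms of (14) do not affect softmax. So $\Gamma_1^\lambda$ has Lipschitz constant at most $\mathrm{poly}\cdot\alpha\le\kappa$. Assumption 1 thus holds with $d_1=\kappa$ and $d=1-\kappa$.

**Step 4: The equilibrium moves.** Suppose $\theta$ is in the $+$ half. First take $\mu=\nu$. Since $\mathsf T_\nu=I$, the function $U_\nu$ vanishes on the $-$ half.

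From $o_+$, the leaf of $\theta$ can be reached in expected time $O(\log(SL))=O(H)$. From that leaf, the expected discounted number of consecutive plays of $\theta$ is at least $2H/3$. Jensen's inequality gives $U_\nu(o_+)\ge cH$.

Let $p_\pm(\mu)$ be the probability that $\pi_\mu$ chooses a crossing action at $o_\pm$. At $o_-$, the last term of (14) favors crossing by at least $\beta\rho\chi U_\nu(o_+)$, and by less than the crossing cost. At $o_+$ it does not favor crossing. The logistic function has derivative bounded below where its value lies in $[\frac16,\frac12]$. Hence

$$p_-(\nu)-p_+(\nu)\ge p_-(\nu)-p^\circ\ge c\lambda\alpha H .$$

By (14) and the stationarity of $\nu$, we have $\|\Phi(\nu)-\nu\|_1\le\mathrm{poly}\cdot\alpha$. By contraction, the equilibrium $\mu^\theta$ of game $\theta$ is within $\mathrm{poly}\cdot\alpha$ of $\nu$. So both gates have mass above $\chi$ at $\mu^\theta$. By Step 3, $|p_\pm(\mu^\theta)-p_\pm(\nu)|\le\mathrm{poly}\cdot\alpha^2$.

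Let $m$ be the mass of the $+$ half under $\mu^\theta$. Summing the fixed-point equation over that half gives

$$4\kappa\big(m-\tfrac12\big)=\chi\big(p_-(\mu^\theta)-p_+(\mu^\theta)\big)\ge c\lambda\alpha H .$$

For large $C'$ this gives $m>\frac12+\epsilon$. By symmetry, $m<\frac12-\epsilon$ when $\theta$ is in the $-$ half.

**Step 5: Information.** Let $\mathcal E$ be the event that $\hat\mu$ gives the $+$ half mass at most $\frac12$. After swapping the halves if necessary, $\mathbb P_0(\mathcal E)\ge\frac12$ in the null game. For every $\theta$ in the $+$ half, Step 4 gives $\mathbb P_\theta(\mathcal E)\le\delta$.

Let $N_\theta$ count the plays of $\theta$. Data processing, the chain rule and convexity of relative entropy give

$$\frac12\log\frac1{4\delta}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{\mathbb E_0N_\theta}{2H}\,\mathrm{kl}\big(\tfrac12\,\|\,\tfrac12+\alpha\big)\le4\alpha^2\,\frac{\mathbb E_0N_\theta}{2H}.\tag{15}$$

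Let $X=\sum_\theta\mathbb E_0N_\theta/(2H)$, summed over all leaf-action pairs. This is the expected number of $\mathsf G$-moves from a leaf to a trap. Clearly $X\le N/(2H)$.

Between two such moves the agent must leave the set of traps. Whatever input it chooses, this has probability at most $1/(2L)+2\kappa\le3\kappa$ per step. So $X\le1+3\kappa N$. Together, the two bounds give $X\le1+6N/L$.

Sum (15) over the at least $SA/16$ leaf-action pairs in the $+$ half. This gives

$$1+\frac{6N}{L}\ge\frac{SA}{128\,\alpha^2}\log\frac1{4\delta}.$$

Since $\alpha=C'\kappa\epsilon/(\lambda H)$ is small, $\lambda H\ge1$ and $\delta\le\frac18$, we conclude that $N\ge cN_*\log(1/\delta)$. ∎
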